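# Performative Control without Sensitivity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative control, the deployed policy determines the law of a zero-mean perturbation of the state transition matrix. Existing theory holds the policy constant over the horizon. It gives a unique performatively stable control (PSC) solution when the distributional sensitivities are small, and for unstable dynamics it needs them exponentially small. We ask what happens when the policy may change with time and the plant responds to the current policy.

For quadratic costs, the sensitivity condition disappears. A unique PSC solution exists for every response, including discontinuous and destabilizing ones. For a time-invariant response with bounded cost-to-go, running $N$ training episodes and replaying the iterates in reverse order gives a deterministic controller with stability gap $\widetilde O(1/N)$. This rate is optimal for long horizons. Time variation is essential. On some Lipschitz plants, a stabilizing periodic gain can be learned from polynomially many samples, while a stabilizing constant gain exists but takes exponentially many to find.

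## 1 Introduction

A controller that acts on a market or a road network changes the behavior of the people in it, and hence the dynamics it was designed for. Cai, Han and Cao [1] model this by a linear system whose transition matrix carries a zero-mean perturbation with a policy-dependent law. Following performative prediction [2], they call a policy performatively stable if it is optimal for the dynamics it induces.

They prove uniqueness, and an $O(1/N)$ learning rate, when a weighted sum of Wasserstein sensitivities is small. For unstable dynamics, their condition forces the early sensitivities to be exponentially small in the horizon $T$. Some such condition looks unavoidable, since in performative prediction stable points become intractable just above the contraction threshold [3].

In [1], however, the costs, the perturbation laws and the sensitivities all vary with time, while the policy does not. This suggests a question: *how much of the difficulty of performative control comes from holding the policy constant?*

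We show that, for quadratic costs, the need for a sensitivity condition comes entirely from this restriction. We call a time-varying policy a *schedule*, and we treat both disturbance-action and state-feedback schedules. Our contributions are as follows.

- **Existence and uniqueness.** Every response has exactly one PSC schedule, and retraining reaches it in $T$ rounds (Theorem 1). This can fail for every differentiable convex terminal cost that is not quadratic, and for perturbations with a policy-dependent mean (Proposition 1).
- **Learning.** We give an algorithm that trains on constant policies, as in [1], and returns a periodic schedule. Its stability gap is $\widetilde O(1/N)$, uniformly in the horizon and with no continuity assumption (Theorem 2).
- **Optimality and separation.** Even for Lipschitz responses and strongly stable dynamics, no learner beats the rate $1/N$ on long horizons. A learner restricted to period $L$ needs exponentially many samples to beat $1/L$. For constant gains, even stabilization can be exponentially hard (Theorem 3).

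### 1.1 Related Work

**Performative Stability under Weak Feedback.** The guarantees of [1, 2] rest on contraction. Sufficient conditions for performatively stable control under decision-dependent noise also appear in [7]. Anagnostides et al. [3] prove PPAD-hardness and exponential query bounds beyond contraction. The case $L=1$ of Theorem 3(a) is a zero-mean control analogue of their query bound.

**Performative Stability under Arbitrary Feedback.** Farina and Perdomo [4, 5] remove sensitivity assumptions for convex losses by randomizing. Their mixtures do well on average against one deviation chosen before the draw. The policy actually drawn need not be nearly optimal for the dynamics it induces, and on the instances of Theorem 3(a) it is not. In performative Markov decision processes, even mixtures can fail to be globally stable [6]. We obtain a single deterministic controller. For state feedback, it is nearly optimal among all causal controllers for its own dynamics.

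**Nonstationary Policies.** Cycling backwards through the iterates of value iteration is an idea of Scherrer and Lesner [8], who use it to reduce approximation error in ordinary Markov decision processes. Nonstationary equilibria can be easier than stationary ones in stochastic games [9], and periodic compensation is classical in robust control [10]. We also use the Riccati recursion for multiplicative noise [11] and the principle that certainty equivalence has second-order error [12].

**Lower Bounds.** Our hard instances adapt the path construction of Hirsch, Papadimitriou and Vavasis [13], which has a Euclidean version in [14]. They hide directions from batched queries in the manner of Nemirovski [15]. The additional step is to control all approximate orbits of the map, rather than only its approximate fixed points. Stabilization can also be hard without performativity [16], but our instances are easy to stabilize with periodic gains.

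## 2 Motivations

**The Present Perturbation Does Not Affect the Present Decision.** Take a scalar plant with next-step cost $px^2$ and a zero-mean perturbation $\Delta$ of variance $v$. Then
$$\mathbb E\,p\big((a+\Delta)x+bu\big)^2=p(ax+bu)^2+pvx^2 .$$
The last term does not involve $u$. The variance at time $t$ therefore matters only to earlier decisions, which determine $x_t$.

**Constant Policies Close a Loop.** If the plant responds to the current policy, the best policy at time $t$ depends only on the policies deployed after $t$. These dependencies have no cycle. Requiring all the policies to be equal creates one, and with it a general fixed-point problem.

The exact theory follows quickly from this observation. The main work is to learn from far fewer than $T$ episodes when an arbitrarily small error in a policy can change the response completely, and to show that the resulting rate is optimal.

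## 3 Problem Setup

Consider the system
$$x_{t+1}=(A+\Delta_t)x_t+Bu_t+w_t,\qquad 0\le t<T,\qquad x_0=w_{-1},$$
with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. The total cost is
$$\sum_{t<T}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)+\|x_T\|_Q^2 .$$
Here $\|x\|_P^2=x^\top Px$, $R\succ0$, and the cost is scaled so that $Q\succeq I$. Unmarked norms are Euclidean or spectral.

**A1.** The disturbances $w_{-1},w_0,\dots$ are i.i.d. with mean zero, covariance $\Sigma\succ0$ and $\|w_t\|\le W$.

**Definition 1** (Schedules). A schedule is a sequence $\theta=(\theta_0,\dots,\theta_{T-1})$ in one of two classes.

- *State feedback (SF):* $u_t=-\theta_tx_t$, with $\theta_t\in\mathbb R^{d_u\times d_x}$.
- *Disturbance-action policies (DAP):* $\theta_t=[M_t^{(1)};\dots;M_t^{(H)}]$ lies in a nonempty compact convex set $\mathbb M$ of matrices of norm at most $M$. For a fixed gain $K$, and with $w_s=0$ for $s<-1$,
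$$u_t=-Kx_t+\sum_{i=1}^H M^{(i)}_{t-i+1}w_{t-i}.$$

**Remark 1.** Constant DAP schedules are the policies of [1]. In a varying schedule, each disturbance is handled by the parameters in force when it was first observed. For $H=1$, as in the application in [1], no convention is needed. For $H\ge2$ the convention matters; see Proposition 1.

**A2** (Policy-dependent Dynamics). When $\theta$ is deployed, $\Delta_t\sim\mathcal D_t(\theta_t)$. These matrices are independent of each other and of the disturbances, have mean zero, and satisfy $\|\Delta_t\|\le\xi$. The response maps $\mathcal D_t$ are measurable and otherwise arbitrary.

On constant schedules, A2 is the perturbation model of [1] without its sensitivity assumption. Let $C_T(\theta';\theta)$ be the expected cost of $\theta'$ under the laws induced by $\theta$.

The retraining map $\Phi(\theta)$ is the minimizer of $C_T(\,\cdot\,;\theta)$ of least Frobenius norm. A tie-breaking rule is needed because DAP blocks that would act after time $T-1$ cost nothing. A *PSC schedule* is a fixed point of $\Phi$. The *stability gap* is
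$$\operatorname{Gap}(\theta)=\frac1T\Big(C_T(\theta;\theta)-\min_{\theta'}C_T(\theta';\theta)\Big).$$

**Value Matrices.** We use one notation for both classes. Let $P\succeq0$.

For SF, put $z_t=x_t$ and $\bar X=X$ for any $d_x\times d_x$ matrix $X$. Define $\mathcal R(P)$ and $\mathcal G(P)$ by
$$\|x\|^2_{\mathcal R(P)}=\|x\|_Q^2+\min_u\big(\|u\|_R^2+\|Ax+Bu\|_P^2\big),\qquad \mathcal G(P)=(R+B^\top PB)^{-1}B^\top PA .$$

For DAP, store the pending inputs in a register $r_t=Sr_{t-1}+\theta_tw_{t-1}$. Here $r_{-1}=0$ and $S$ shifts the $H$ blocks upward, so $S^H=0$ and $u_t=-Kx_t+r_t^{(1)}$. Put $z_t=(x_t,r_t)$, $\bar X=\operatorname{diag}(X,0)$ and $F(x,r)=((A-BK)x+Br^{(1)},Sr)$. The stage cost is $\|z_t\|_U^2$ for a matrix $U\succeq\bar Q$. Define
$$\mathcal R(P)=U+F^\top PF,\qquad \ell(\theta;P)=\operatorname{tr}\big(\Sigma\,[I;\theta]^\top\mathcal R(P)\,[I;\theta]\big),$$
and let $\mathcal G(P)$ be the least-norm minimizer of $\ell(\,\cdot\,;P)$ on $\mathbb M$.

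In both classes, $\mathcal R$ is monotone in the semidefinite order and $\mathcal R(P)\succeq\bar Q$. Given the laws of the perturbations, set
$$P_T=\bar Q,\qquad P_t=\mathcal R(P_{t+1})+\mathbb E\big[\bar\Delta_t^\top P_{t+1}\bar\Delta_t\big].\tag{1}$$

**Lemma 1.** *Fix the laws of the perturbations. With the SF value matrices, every square-integrable causal control has expected cost*
$$\sum_{t=0}^T\operatorname{tr}(\Sigma P_t)+\sum_{t<T}\mathbb E\|u_t+\mathcal G(P_{t+1})x_t\|^2_{R+B^\top P_{t+1}B}.\tag{2}$$
*With the DAP value matrices, a DAP schedule $\theta'$ has expected cost $\sum_{t<T}\ell(\theta'_t;P_{t+1})$ plus a term independent of $\theta'$. In both classes, $\Phi(\theta)_t=\mathcal G(P_{t+1})$, where (1) uses the laws induced by $\theta$.*

Causal means that $u_t$ depends only on disturbances and perturbations with index below $t$.

**Reverse Replay Scheme.** For learning, we take a time-invariant response. The learner knows $A,B,Q,R$ and, for DAP, $\Sigma$. As in [1], it observes the transition matrices during $N$ episodes of length $T$.

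> **Algorithm 1: Reverse Replay**
>
> 1. Set $L=\min\{N,T\}$, $n=\lfloor N/L\rfloor T$ and $\hat P_0=\bar Q$.
> 2. For $j=0,\dots,L-1$, deploy the constant policy $G_j=\mathcal G(\hat P_j)$ for $\lfloor N/L\rfloor$ episodes. Observe $\Delta_{j,1},\dots,\Delta_{j,n}$ and set
> $$\hat P_{j+1}=\mathcal R(\hat P_j)+\frac1n\sum_{i=1}^n\bar\Delta_{j,i}^\top\hat P_j\bar\Delta_{j,i}.$$
> 3. Output $\hat\theta_t=G_{(T-1-t)\bmod L}$ for $0\le t<T$.

## 4 Main Results

**Existence and Uniqueness.** Our first result assumes neither continuity of the response nor stability of the dynamics.

**Theorem 1.** *Under A1–A2, each class contains exactly one PSC schedule $\theta^{PS}$. It is given by the backward recursion*
$$\theta_t^{PS}=\mathcal G(P_{t+1}),\qquad P_t=\mathcal R(P_{t+1})+\mathbb E_{\Delta\sim\mathcal D_t(\theta_t^{PS})}\big[\bar\Delta^\top P_{t+1}\bar\Delta\big],\qquad P_T=\bar Q.$$
*Moreover, $T$ iterations of $\Phi$ take every schedule to $\theta^{PS}$.*

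The structural hypotheses cannot be dropped.

**Proposition 1.** *Under each modification below, there is a scalar instance with $T\le2$ and no PSC schedule. There is also one with a Wasserstein-Lipschitz response and at least two.*

1. *The mean of $\Delta_t$ may depend on the policy.*
2. *The matrix $B$ has a policy-dependent zero-mean perturbation.*
3. *The law of $\Delta_t$ may depend on $\theta_{t-1}$.*
4. *DAP schedules with $H=2$ act by $u_t=-Kx_t+\sum_iM_t^{(i)}w_{t-i}$.*
5. *The terminal cost is any prescribed differentiable convex function that is not a polynomial of degree at most two.*

**Convergence of Reverse Replay.** Bounds that are uniform in $T$ require some control of the cost-to-go.

**A3.** We have $\mathcal D_t=\mathcal D$ for all $t$. There is $\tau\ge1$ such that, for every finite sequence of laws in the range of $\mathcal D$, recursion (1) satisfies $P_t\preceq\tau I$.

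The almost sure strong stability of [1] implies A3 in both classes, because products of closed-loop matrices then decay geometrically. For SF, A3 asks only that a controller told the sequence of laws in advance could keep its cost-to-go bounded. No common stabilizing gain need exist.

**Theorem 2.** *Assume A1–A3 and let $\delta\in(0,1)$. Suppose that $N\ge8\tau\log(2\tau)$ and*
$$\nu^2:=\frac{64\,\tau^2\xi^4\log(2d_xL/\delta)}{\max\{N,T\}}\le\frac14 .$$
*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\operatorname{Gap}(\hat\theta)\le c_0\left(\frac{4(h+4\tau\log\tau+5\tau)}{N}+8\nu^2\right).\tag{3}$$
*Here $(h,c_0)=(0,\,72\tau^5W^2)$ for SF and $(h,c_0)=(H,\,\tau W^2(1+M^2))$ for DAP.*

*For SF, if also $L\ge8\tau\log(2\tau)$, then on the same event the periodic extension of $\hat\theta$ stabilizes the dynamics it induces. Without additive disturbances,*
$$\mathbb E\|x_{t+k}\|^2\le4\tau^2e^{-k/(8\tau)}\,\mathbb E\|x_t\|^2 .\tag{4}$$

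The iterates $G_j$ need not converge, and $\hat\theta$ need not be close to $\theta^{PS}$. Continuity is unnecessary because the output consists only of policies whose responses have been sampled.

**Optimality and the Cost of Constant Policies.** For lower bounds we allow a stronger *learner*. It may randomize, knows everything except $\mathcal D$, and adaptively deploys $N$ arbitrary schedules. After each deployment it is told all $T$ induced laws exactly.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge1$ and $T\ge2$, let $d_x\ge C\log(NT)$ be even, and fix a learner. Each statement below holds for some instance satisfying A1–A3 with $Q=I$, $R=I$, $\tau,W\le C$ and*
$$\mathcal W^1(\mathcal D(\theta),\mathcal D(\theta'))\le C\|\theta-\theta'\|_F .$$

*(a) (SF, or DAP with $H=1$ and $K=0$.) We have $\|A\|+\xi<1$. With probability at least $0.9$, the output $\theta$ satisfies both*
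$$\operatorname{Gap}(\theta)\ge\frac cN\ \text{ if }T\ge2N+3,\qquad \operatorname{Gap}(\theta)\ge\frac cL\ \text{ if }\theta\text{ has period }L<T .$$

*(b) (SF.) We have $\xi\le C\sqrt{d_x}$. Some constant gain stabilizes its induced dynamics in mean square, but the learner outputs such a gain with probability at most $0.1$.*

At fixed confidence, part (a) matches (3) up to constants when $T\gtrsim N\log(d_xN)$. It also shows that the $T$ rounds in Theorem 1 are optimal up to a factor of about two. With $L=1$, it shows that a small constant gap requires $NT\ge e^{\Omega(d_x)}$ when the output must be a constant policy. For large $T$ this remains true if deviations must also be constant, as in [1]; see Appendix D.3.

On the instances of part (b), Theorem 2 finds a stabilizing gain of period $O(1)$ from $O(1)$ episodes of length $O(d_x^2\log d_x)$. Finding a stabilizing constant gain takes $e^{\Omega(d_x)}$ samples.

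## 5 Numerical Example

The following plant can be solved by hand, and it also underlies Theorem 3. Let $x=(x^1,x^2,x^3,x^4)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, $u\in\mathbb R^m$, $Q=I$, $R=I$, and
$$x_{t+1}=\Big(0,\ \tfrac12x_t^1,\ u_t,\ \tfrac14\sigma_t(x_t^3-f_tx_t^2)\Big)+w_t.\tag{5}$$
The $\sigma_t$ are independent uniform signs. The coordinates of $w_t$ are independent and symmetric. The first is $\pm1$ and the others are $\pm d_x^{-1/2}$.

For DAP, take $H=1$, $K=0$ and $\mathbb M$ the Frobenius unit ball. Let $g_t$ be the first column of $\theta_t$ for DAP, or of $-\theta_t$ for SF. Let $\vartheta_t$ be the projection of $66g_t$ onto the unit ball. The response is $f_t=f(\vartheta_t)$, for a map $f$ from that ball to itself.

**Lemma 2.** *For (5), the best response in either class is $u_t=f_{t+1}x_t^1/66$ for $t\le T-2$ and $u_{T-1}=0$. Moreover,*
$$\operatorname{Gap}(\theta)\ge\frac1{2112\,T}\sum_{t=0}^{T-2}\|\vartheta_t-f(\vartheta_{t+1})\|^2.\tag{6}$$

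Take $m=1$, and let $f$ equal $0$, $1$ and $-1$ on $[-1,-\frac12)$, $[-\frac12,\frac12]$ and $(\frac12,1]$ respectively. The empirical averages in Algorithm 1 are exact because $\sigma_t^2=1$. The iterates cycle through $\vartheta=0,1,-1$.

| Schedule | Mean squared residual in (6) over one period |
|---|---|
| Any constant policy | at least $1/4$ |
| Iterates in the order computed | $2$ |
| Iterates in reverse order | $0$ |

Thus three episodes give the exact PSC schedule for every $T\ge3$, although training never converges.

## Conclusion

With quadratic costs and a zero-mean response to the current policy, time-varying policies remove the sensitivity condition from performative control and can reduce sample complexity exponentially. Proposition 1 shows that this does not extend to the general convex costs of [1], or to delayed responses. We have not optimized the powers of $\tau$, proved a matching lower bound for $T<2N+3$, or bounded the cost incurred during training.

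## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* For SF, condition on the past. Since $\Delta_t$ and $w_t$ are independent and centered, the conditional mean of $\|x_{t+1}\|^2_{P_{t+1}}$ is
$$\|Ax_t+Bu_t\|^2_{P_{t+1}}+x_t^\top\mathbb E[\Delta_t^\top P_{t+1}\Delta_t]x_t+\operatorname{tr}(\Sigma P_{t+1}).$$
Add the stage cost, complete the square in $u_t$, and telescope. This gives (2). Since $\mathbb E\,x_tx_t^\top\succeq\Sigma\succ0$, the only minimizing gains are $\mathcal G(P_{t+1})$.

For DAP, put $\theta'_T=0$. Then $z_0=[I;\theta_0']w_{-1}$ and
$$z_{t+1}=(F+\bar\Delta_t)z_t+[I;\theta'_{t+1}]w_t.$$
The same telescoping gives the cost $\sum_{t=0}^T\operatorname{tr}(\Sigma[I;\theta_t']^\top P_t[I;\theta_t'])$. Both $P_T$ and $P_t-\mathcal R(P_{t+1})$ vanish outside the $x$-block, so their contributions do not depend on $\theta'$. The remaining sum separates over $t$, and so does the least-norm rule. ∎

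*Proof of Theorem 1.* The matrix $P_{t+1}$ depends only on $\theta_{t+1},\dots,\theta_{T-1}$. By Lemma 1, if two schedules agree in their last $k\ge0$ entries, their images under $\Phi$ agree in their last $k+1$ entries. Hence the $T$-fold iterate $\Phi^T$ is constant, with some value $\theta^{PS}$.

Then $\Phi(\theta^{PS})=\Phi^T(\Phi(\theta))=\theta^{PS}$, and any fixed point $\theta$ satisfies $\theta=\Phi^T(\theta)=\theta^{PS}$. The stated recursion is the fixed-point equation. ∎

## B Proof of Proposition 1

Suppose the law of one perturbation may depend on a coordinate $b$ of the schedule. Suppose also that two bounded laws $\mathcal D^0,\mathcal D^1$ give best responses with $b=b_0$ and $b=b_1\ne b_0$. The response that uses $\mathcal D^1$ at $b_0$ and $\mathcal D^0$ elsewhere has no fixed point. A mixture with Lipschitz weights that equals $\mathcal D^i$ at $b_i$ has at least two.

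It suffices to find such a coordinate in each case. Take $Q=R=B=1$. In cases 1–4, take $A=\frac12$ and $w_t=\pm1$.

1. For $T=1$, the optimal gain is $(A+\mathbb E\Delta_0)/2$.
2. For $T=1$ and a perturbation of $B$ with variance $v$, it is $A/(2+v)$.
3. Let $T=2$, $\Delta_0=0$ and $\operatorname{Var}\Delta_1=v$. Then $P_1=1+A^2/2+v$, and the optimal gain $\theta_0=AP_1/(1+P_1)$ depends on $v$.
4. In the same instance, take $K=0$ and $\mathbb M$ a large ball. The optimal control has $u_1=-Ax_1/2$ and $x_1=Aw_{-1}/(1+P_1)+w_0$. So $M_1^{(2)}=-A^2/(2+2P_1)$, which depends on $v$.

For case 5, let $\varphi$ be the terminal cost and put $\phi(y)=\mathbb E\varphi(yw_{-1}+w_0)$. We claim that $\phi$ is not quadratic for some law satisfying A1.

Suppose otherwise. Take $w=\epsilon X$, replace $y$ by $y/\epsilon$, and let $\epsilon\to0$. This shows that $\mathbb E\varphi(yX)$ is quadratic in $y$ for every bounded centered $X$. Taking $X=\pm1$ shows that the even part of $\varphi$ is quadratic. Let $o$ be the odd part, and take $X=2,-1$ with probabilities $\frac13,\frac23$. Then $o(2y)-2o(y)$ is an odd quadratic with zero derivative at $0$, so it vanishes. Therefore $o(y)=2^ko(y/2^k)\to o'(0)y$. Thus $\varphi$ is quadratic, a contradiction.

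For the law given by the claim, $\phi'$ is continuous and not affine. So $\phi'(y+\xi)+\phi'(y-\xi)\ne2\phi'(y)$ for some $y$ and some $\xi>0$. With $T=1$, the optimal gain is the unique solution of
$$2\Sigma\theta=\mathbb E\phi'(A-\theta+\Delta_0).$$
Put $b_0=\phi'(y)/(2\Sigma)$ and $A=y+b_0$. Then $b_0$ is optimal for $\Delta_0=0$ but not for $\Delta_0=\pm\xi$. ∎

## C Convergence Analysis of Algorithm 1

### C.1 Auxiliary Lemmas

**Lemma C.1.** *Let $q,\hat q$ be positive semidefinite quadratic forms with $|q-\hat q|\le sq$. If $\hat z$ minimizes $\hat q$ on a convex set $Z$, then $q(\hat z)-\inf_Zq\le s^2q(\hat z)$.*

*Proof.* Use the same letters for the associated bilinear forms. Polarization and scaling give $|(q-\hat q)(a,b)|\le s\sqrt{q(a)q(b)}$. For $z\in Z$ and $b=\hat z-z$, optimality gives $\hat q(\hat z,b)\le0$. Hence
$$q(\hat z)-q(z)=2q(\hat z,b)-q(b)\le2s\sqrt{q(\hat z)q(b)}-q(b)\le s^2q(\hat z).\qquad∎$$

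For SF, let $F_j=A-BG_j$ and $U_j=Q+G_j^\top RG_j$. For DAP, let $F_j=F$ and $U_j=U$. Define the order-preserving linear maps
$$\Pi_j(X)=\mathbb E_{\Delta\sim\mathcal D(G_j)}[\bar\Delta^\top X\bar\Delta],\qquad\mathcal L_j(X)=F_j^\top XF_j+\Pi_j(X).$$
For $X\succeq0$ we have $\mathcal R(X)+\Pi_j(X)\preceq U_j+\mathcal L_j(X)$, with equality at $X=\hat P_j$. Therefore
$$\hat P_{j+1}=\mathcal R(\hat P_j)+\Pi_j(\hat P_j)+E_j=U_j+E_j+\mathcal L_j(\hat P_j),\tag{7}$$
where the sampling error $E_j$ vanishes outside the $x$-block. If $\|E_j\|\le\nu$, then $\pm E_j\preceq\nu\bar I\preceq\nu U_j$.

**Lemma C.2.** *Suppose $\|E_i\|\le\nu\le\frac12$ for all $i<j$. Let $X_0\succeq\bar Q$ and $X_{i+1}=\mathcal R(X_i)+\Pi_i(X_i)$. Then*
$$(1+\nu)^{-1}\hat P_j\preceq X_j\preceq(1+2\nu)\hat P_j+\mathcal L_{j-1}\cdots\mathcal L_0(X_0-\bar Q).$$

*Proof.* Both bounds hold at index $0$, and we proceed by induction. In either class, the definition of $\mathcal R$ gives
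$$\mathcal R((1+\nu)X)+\nu\bar Q\preceq(1+\nu)\mathcal R(X).$$
Together with monotonicity and the first equality in (7), this propagates the lower bound.

For the upper bound, use $X_{i+1}\preceq U_i+\mathcal L_i(X_i)$, the second equality in (7), and
$$U_i\preceq(1-\nu)^{-1}(U_i+E_i)\preceq(1+2\nu)(U_i+E_i).\qquad∎$$

### C.2 Proof of Theorem 2

**Sampling Errors.** We use the matrix Hoeffding inequality [17, Theorem 1.3]. For independent centered symmetric $d\times d$ matrices $Y_i$ with $\|Y_i\|\le a$, it gives
$$\Pr\Big(\Big\|\frac1n\sum_{i=1}^nY_i\Big\|>\nu\Big)\le2d\,e^{-n\nu^2/(8a^2)}.$$

Condition on the data before iteration $j$, and suppose all earlier errors are at most $\nu$. Lemma C.2 with $X_0=\bar Q$, together with A3, gives $\hat P_j\preceq2\tau I$. The inequality then applies to $E_j$ with $d=d_x$ and $a=2\tau\xi^2$. Since $n\ge\max\{N,T\}/2$, it gives $\Pr(\|E_j\|>\nu)\le\delta/L$.

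A union bound over the first failure shows that, with probability at least $1-\delta$,
$$\|E_j\|\le\nu\quad(j<L),\qquad\bar Q\preceq\hat P_j\preceq2\tau I\quad(j\le L).$$
We work on this event from now on.

**Decay within a Period.** Put $\rho=1-1/(4\tau)$. By (7), $\mathcal L_i(\hat P_i)\preceq\hat P_{i+1}-\frac12\bar I$. Consequently
$$z^\top\mathcal L_i(\hat P_i)z\le\rho\,z^\top\hat P_{i+1}z\tag{8}$$
for every $z$ in the SF case, and for every $z$ with zero register in the DAP case. With factor $1$ in place of $\rho$, it holds for all $z$.

Start from any $z$ and apply independent matrices $F_i+\bar\Delta$, with $\Delta\sim\mathcal D(G_i)$, in the order $i=j-1,\dots,0$. The final second moment is $z^\top\mathcal L_{j-1}\cdots\mathcal L_0(I)z$. After $h$ steps the register is zero, so (8) applies to the remaining $j-h$ steps. Since $\hat P_0\succeq\bar I$,
$$\mathcal L_{j-1}\cdots\mathcal L_0(I)\preceq\rho^{j-h}\hat P_j\qquad(h\le j\le L).\tag{9}$$

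**Stability for SF.** Here $\hat P_i\succeq I$, so (8) gives $\mathcal L_{j-1}\cdots\mathcal L_i(I)\preceq2\tau\rho^{j-i}I$. An interval of $k$ steps meets at most $2+k/L$ periods. Its second-moment gain is therefore at most $(2\tau)^{2+k/L}\rho^k$. This proves (4) when $L\ge8\tau\log(2\tau)$.

If that condition fails, then $L=T$. The horizon is then a single period, and (4) still holds within it. Distinct disturbances make uncorrelated contributions to the state. So in either case, with disturbances present,
$$\mathbb E\|x_t\|^2\le4\tau^2W^2(1+8\tau)\le36\tau^3W^2\qquad(t\le T).\tag{10}$$

**Comparison with the True Value Matrices.** Let $P_t$ solve (1) for the laws induced by $\hat\theta$. Fix $t<T$ and put $j=(T-1-t)\bmod L$. The policies at times $t+j,\dots,t+1$ are $G_0,\dots,G_{j-1}$. So Lemma C.2 applies with $X_0=P_{t+1+j}$ and $X_j=P_{t+1}$.

By A3, $0\preceq X_0-\bar Q\preceq\tau I$. For $j\ge h$, (9) now gives
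$$(1+\nu)^{-1}\hat P_j\preceq P_{t+1}\preceq(1+2\nu+\tau\rho^{j-h})\hat P_j.$$
The left inequality and $\hat P_j\succeq0$ hold for all $j$. Hence
$$\pm(P_{t+1}-\hat P_j)\preceq s_tP_{t+1},\qquad s_t=2\nu+\min\{1,\tau\rho^{j-h}\}.\tag{11}$$
If $L=T$, then $X_0=\bar Q$, and we take $s_t=2\nu$ instead.

Splitting the sum at $j=h+\lceil4\tau\log\tau\rceil$ shows that
$$\sum_{j\ge0}\min\{1,\tau\rho^{j-h}\}^2\le\Lambda:=h+4\tau\log\tau+5\tau.$$
If $L<T$, then $L=N$ and the horizon meets at most $2T/N$ periods. In both cases,
$$\frac1T\sum_{t<T}s_t^2\le8\nu^2+\frac{4\Lambda}N.\tag{12}$$

**The Gap for DAP.** Apply Lemma C.1 to $q(Y)=\operatorname{tr}(\Sigma Y^\top\mathcal R(P_{t+1})Y)$ on $\{[I;\theta]:\theta\in\mathbb M\}$, with $\hat q$ defined from $\hat P_j$. Its hypothesis follows from (11). Since $\mathcal R(P_{t+1})\preceq P_t\preceq\tau I$,
$$\ell(G_j;P_{t+1})-\min_{\mathbb M}\ell(\,\cdot\,;P_{t+1})\le s_t^2\,\tau W^2(1+M^2).$$

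**The Gap for SF.** Apply Lemma C.1 to $q(u,y)=\|u\|_R^2+\|y\|^2_{P_{t+1}}$ on $\{y=Ax_t+Bu\}$, again with $\hat q$ defined from $\hat P_j$. The minimizer $\hat z$ of $\hat q$ has $u=-G_jx_t$. Since $P_{t+1}\preceq\tau\hat P_j$,
$$q(\hat z)\le\tau\hat q(\hat z)\le\tau\|x_t\|^2_{\hat P_{j+1}}\le2\tau^2\|x_t\|^2.$$
By (10), the $t$-th excess term in (2) is at most $72\tau^5W^2s_t^2$.

In either class, Lemma 1 and (12) give (3). ∎

## D Proofs of Lemma 2 and Theorem 3

### D.1 Proof of Lemma 2

Backward induction in (1) shows that, for $t<T$, the SF value matrices satisfy
$$\|x\|^2_{P_t}=\|x\|^2+a_t(x^1)^2+\tfrac1{16}\|x^3-f_tx^2\|^2$$
for some $a_t\ge0$. For $t\le T-2$, the optimal input therefore minimizes $2\|u\|^2+\frac1{16}\|u-\frac12f_{t+1}x_t^1\|^2$. It equals $f_{t+1}x^1_t/66$, and $R+B^\top P_{t+1}B=\frac{33}{16}I$. At the last step the optimal input is zero.

Since $x_t^1=w_{t-1}^1$, this optimal causal control belongs to both classes. So $T\operatorname{Gap}(\theta)$ is the second sum in (2).

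The variable $w^1_{t-1}$ is centered, has unit variance, and is independent of the other coordinates of $x_t$ and $w_{t-1}$. For $t\le T-2$, the $t$-th term is thus at least
$$\tfrac{33}{16}\|g_t-f_{t+1}/66\|^2=\tfrac1{2112}\|66g_t-f_{t+1}\|^2.$$
Projecting $66g_t$ onto the unit ball cannot increase its distance to $f_{t+1}$. ∎

### D.2 A Lipschitz Map with a Hidden Path

Let $\eta=1/100$ and $k=N+1$. Index the coordinates of $\mathbb R^{k+1}$ by $0,\dots,k$. For $s\in[0,k]$, put $\psi_j(s)=(1-|s-j|)_+$, and extend $\psi$ to $\mathbb R$ by clipping $s$. Its image $\Gamma$ is the polygonal path through the unit vectors $e_0,\dots,e_k$. Let $d(y)$ be the $\ell_\infty$ distance from $y$ to $\Gamma$.

If $d(y)\le4\eta$, the vector $\pi$ with $\pi_j=(y_j-4\eta)_+$ is nonzero and supported on at most two consecutive indices. Define $s(y)\in[0,k]$ by $\psi(s(y))=\pi/\|\pi\|_1$. Then
$$\operatorname{supp}\psi(s(y))\subseteq\operatorname{supp}y.\tag{13}$$

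Let $\chi$ equal $1$ on $[0,2\eta]$ and $-1$ on $[3\eta,\infty)$. Let $\lambda$ equal $1$ on $[0,3\eta]$ and $0$ on $[4\eta,\infty)$. Interpolate both linearly, and put
$$p(y)=\lambda(d(y))\,\psi\big(s(y)+\chi(d(y))\big)+\big(1-\lambda(d(y))\big)e_0,$$
with $p(y)=e_0$ when $d(y)>4\eta$. Given unit vectors $v_0,\dots,v_k\in\mathbb R^m$, define
$$y_j(\vartheta)=(\langle\vartheta,v_j\rangle-\eta)_+,\qquad f(\vartheta)=\sum_jp_j(y(\vartheta))\,v_j .$$
Since $p$ is a probability vector, $\|f\|\le1$. Let $J(\vartheta)=\max\operatorname{supp}y(\vartheta)$, with $J=0$ if $y=0$. By (13),
$$\max\operatorname{supp}p(y(\vartheta))\le J(\vartheta)+1.\tag{14}$$

**Lemma D.1.** *The map $f$ is $630$-Lipschitz.*

*Proof.* It suffices to bound the Lipschitz constant of $p$ from $\ell_\infty$ to $\ell_1$. By subdividing segments, we may assume $\epsilon=\|y-y'\|_\infty\le\eta$. If either point has $d>4\eta$, then $\|p(y)-p(y')\|_1\le2\epsilon/\eta$.

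Otherwise, some index $i$ has $\pi_i,\pi_i'\ge\frac12-9\eta>\frac13$. At both points,
$$s=i+\frac{\pi_{i+1}-\pi_{i-1}}{\pi_{i-1}+\pi_i+\pi_{i+1}},$$
with out-of-range coordinates read as zero. Hence $|s(y)-s(y')|\le15\epsilon$. Since $\psi$ is $2$-Lipschitz into $\ell_1$,
$$\|p(y)-p(y')\|_1\le\big(2/\eta+2(15+2/\eta)\big)\epsilon=630\epsilon.\qquad∎$$

**Lemma D.2.** *Suppose $|\langle v_i,v_j\rangle|\le\eta/2$ for $i\ne j$. Then $f(v_k)=v_k$. Moreover, no sequence $\vartheta^0,\dots,\vartheta^{2N+2}$ has $J(\vartheta^i)\le N$ at every point and $\|\vartheta^{i+1}-f(\vartheta^i)\|\le\eta/2$ at every step.*

*Proof.* We have $y(v_k)=(1-\eta)e_k$, so $p(y(v_k))=e_k$. This proves the first claim.

Suppose such a sequence exists. Write $y^i=y(\vartheta^i)$ and $p^i=p(y^i)$. Then $|\langle\vartheta^{i+1},v_j\rangle-p^i_j|\le\eta$ for all $j$, so
$$\operatorname{supp}y^{i+1}\subseteq\operatorname{supp}p^i,\qquad\|y^{i+1}-p^i\|_\infty\le2\eta.\tag{15}$$

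If $p^i\notin\Gamma$, then at $y^i$ we have $0<\lambda<1$, $\chi=-1$ and $s>1$. By (13) and (15), $J(\vartheta^{i+1})\le J(\vartheta^i)-1$. This cannot happen for all $i=0,\dots,N$. Hence $p^{i_0}\in\Gamma$ for some $i_0\le N$.

If $p^i\in\Gamma$, then $d(y^{i+1})\le2\eta$ by (15), so $p^{i+1}=\psi(s(y^{i+1})+1)\in\Gamma$. No clipping occurs, because $s(y^{i+1})\le J(\vartheta^{i+1})\le k-1$. By (13) and (15),
$$\min\operatorname{supp}p^{i+1}\ge\min\operatorname{supp}p^i+1.$$
It follows that $p^{i_0+N+1}=e_{N+1}$. Then (15) gives $J(\vartheta^{i_0+N+2})=N+1$, a contradiction. ∎

**Lemma D.3.** *Let $m\ge8\eta^{-2}\log(20(N+2)^2T)$. Consider a randomized procedure that evaluates $f$ in $N$ adaptive rounds of $T$ points and then outputs at most $T$ points, all in the unit ball. There are vectors satisfying the hypothesis of Lemma D.2 for which, with probability at least $0.9$, every output point has $J\le N$.*

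*Proof.* Draw the $v_j$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Regard the output as round $N+1$. Consider a modified interaction in which round $i\ge1$ is answered after setting $y_j=0$ for all $j\ge i$. As in (14), these answers involve only $v_0,\dots,v_i$. So the points submitted in round $i$ are independent of $v_i,\dots,v_k$.

For such a point $\vartheta$ and $j\ge i$, Hoeffding's inequality gives $\Pr(\langle\vartheta,v_j\rangle>\eta)\le e^{-m\eta^2/2}$. For distinct indices it also gives $\Pr(|\langle v_i,v_j\rangle|>\eta/2)\le2e^{-m\eta^2/8}$. The union of all these events has probability at most $2(N+2)^2Te^{-m\eta^2/8}\le0.1$.

Outside this union, the modification changes no answer. The true and modified interactions then coincide, and every output has $J\le N$. Averaging over the vectors gives a fixed choice with the stated properties. ∎

### D.3 Proof of Theorem 3(a)

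Use plant (5) with $d_x=2m+2$ and the map $f$ above. For a large absolute $C$, the assumption on $d_x$ implies the condition of Lemma D.3.

We have $W^2\le2$, $\|A\|=\frac12$, $\|B\|=1$ and $\|\Delta_t\|\le\xi:=\sqrt2/4$. Thus $\|A\|+\xi<1$, and A3 holds in both classes with an absolute $\tau$. Coupling the signs and applying Lemma D.1 bounds the Wasserstein sensitivity by $66\cdot630/4$.

A deployment reveals only the values $f(\vartheta_t)$. So we may choose the vectors by Lemma D.3 and work on its event. Call $t\le T-2$ *bad* if $\|\vartheta_t-f(\vartheta_{t+1})\|>\eta/2$.

By Lemma D.2, read backwards in time, every $2N+2$ consecutive indices include a bad one. If the output has period $L<T$, apply the same lemma to its periodic extension. Every $L$ consecutive indices then include a bad one.

Let $b=2N+2$ or $b=L$ accordingly. When $b<T$, there are at least $\lfloor(T-1)/b\rfloor\ge T/(2b)$ bad indices. By (6),
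$$\operatorname{Gap}(\theta)\ge\frac{\eta^2}{8\cdot2112\,b},$$
which proves both bounds. ∎

If the output is constant, then so is $f_t$. By (2), the constant deviation $u_t=f_0x_t^1/66$ exceeds the optimal total cost by at most $2/66^2$, all incurred at the last step. Restricting deviations to constant policies therefore lowers the gap by less than $1/T$.

### D.4 Proof of Theorem 3(b)

Modify (5) in two ways. First, let $\vartheta_t$ be the projection of $2g_t$ onto the unit ball. Second, add $\beta\,\omega_t^\top x_t^4$ to $x_{t+1}^1$, where $\beta=16/\eta$ and the $\omega_t$ are independent and uniform on $\{\pm1\}^m$. Then A2 holds with $\xi=\beta\sqrt m+1$, and the sensitivity is still bounded by an absolute constant. Choose the vectors by Lemma D.3.

To check A3, fix any sequence $(f_t)$ and remove the additive disturbances. Use $u_t=\frac12f_{t+1}x_t^1$, with zero input at the last step. Then $x_t^3=f_tx_t^2$ for $1\le t<T$. Hence $x_t^4=0$ for $t\ge2$, $x_t^1=0$ for $t\ge3$, and $x_t=0$ for $t\ge4$. Each step multiplies the second moment by at most $\beta^2$. The optimal cost-to-go is therefore at most $\tau\|x_0\|^2$ for an absolute $\tau$.

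Since $f(v_k)=v_k$, the same calculation shows that the constant gain $u=\frac12v_kx^1$ stabilizes its own dynamics.

Conversely, suppose a constant gain is mean-square stabilizing for its own dynamics, and let $g$ and $\vartheta$ be its associated vectors. Without additive disturbances, write $\mathbb E\sum_{t\ge0}\|x_t\|^2=\|x_0\|_Y^2$, where $Y\succeq0$ is finite. Starting from $x_0=(1,0,0,0)$ gives
$$x_1=(0,\tfrac12,g,0),\qquad x_3^1=\tfrac\beta8\,\sigma_1\,\omega_2^\top\big(2g-f(\vartheta)\big).$$
The other coordinates of $x_3$ do not involve $\omega_2$, so they are uncorrelated with $x_3^1$. Therefore
$$Y_{11}\ge1+\mathbb E\|x_3\|_Y^2\ge1+\frac{\beta^2}{64}\|2g-f(\vartheta)\|^2\,Y_{11}.$$
This forces $\|\vartheta-f(\vartheta)\|\le\|2g-f(\vartheta)\|<8/\beta=\eta/2$. Lemma D.2, applied to the constant sequence, gives $J(\vartheta)>N$. By Lemma D.3, the learner outputs such a gain with probability at most $0.1$. ∎
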